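\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\given}{\mid\mathcal{D}_n}
\DeclareMathOperator{\tr}{tr}

\title{Adaptive Quasi-Bayesian Dual Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

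\begin{abstract}
Quasi-posteriors for nonparametric instrumental variable (IV) regression are known to contract at the minimax rate when the prior and the first stage are tuned to unknown features of the problem. We remove the need for this tuning. We introduce a self-normalized dual quasi-likelihood, in which the adversary chooses its own regularization, and combine it with a mixture of Gaussian process priors. The resulting quasi-posterior contracts at the minimax rate in $L_2$ and Sobolev norms, without logarithmic factors, simultaneously over the smoothness of the structural function, the degree of ill-posedness and the strength of the instrument. The first-stage model only has to correlate with the relevant conditional expectations. When it is a kernel model, uniformly integrable conditional second moments of the residual suffice. We also construct a single quasi-posterior that is optimal for both mildly and severely ill-posed problems, and show that inflated credible balls cover self-similar functions and have optimal size.
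\end{abstract}

\section{Introduction}

Instrumental variable regression recovers a causal relation $f_0$ between a treatment $\bx$ and an outcome $\by$ from confounded data. It relies on an instrument $\bz$ for which $\EE(\by-f_0(\bx)\mid\bz)=0$. This restriction does not determine a likelihood, so a standard Bayesian analysis requires further modeling. The quasi-Bayesian approach avoids this by updating a prior with an estimate of how badly the restriction is violated \citep{liao2011,florens2012,kato2013}.

\citet{wang2021} developed this approach for Gaussian process (GP) priors and the dual formulation of IV regression. Their main theorem gives the optimal squared $L_2$ contraction rate $n^{-b/(b+2p+1)}$, where $b$ measures smoothness and $p$ measures ill-posedness. To use it one has to know both numbers. The prior must have the regularity of $f_0$, the first-stage model must have regularity $b+2p$, and the first-stage penalty must be of order $n^{-(b+2p)/(b+2p+1)}$. If $f_0$ is smoother than the prior, their lower bound on the posterior spread shows that the rate does not improve. Later contraction results also take the regularity of the prior as given \citep{wang2022,kankanala2025}.

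With a true likelihood, the usual remedy is a hyperprior. Here there is a further obstacle: the quasi-likelihood itself depends on the unknown rate. A strong first-stage penalty hides the directions that need to be estimated, and a weak one lets the first stage fit the confounded noise. Simply adding a hyperprior on the penalty does not resolve this, because the quasi-likelihood of every function increases with the penalty.

In this work we construct a quasi-likelihood that needs no such tuning. The adversary in the dual formulation may use any penalty, but is charged for how well it could have fitted the same residuals with random signs. We prove the following.
\begin{enumerate}
\item \emph{Exact adaptation} (Theorem~\ref{thm:main}). One quasi-posterior attains the minimax squared $L_2$ rate
\[
(n\rho^2)^{-s/(s+2p+1)}
\]
without knowing the smoothness $s$ of $f_0$, the ill-posedness $p$, the instrument strength $\rho$ or the noise level. It is also optimal in Sobolev norms and for the conditional expectation of $f_0$.
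\item \emph{Weaker assumptions.} With a kernel first stage the residual may be heavy-tailed. The first-stage model need not contain or consistently approximate the conditional expectations, and it can be selected from a large dictionary. The first two relaxations also apply to the original procedure of \citet{wang2021} (Corollary~\ref{cor:original}).
\item \emph{Adaptation across regimes} (Theorem~\ref{thm:severe}). One quasi-posterior is optimal under both mild and severe ill-posedness.
\item \emph{Adaptive uncertainty quantification} (Theorem~\ref{thm:ball}). For self-similar $f_0$, credible balls have optimal radius and cover $f_0$ after inflation by a constant.
\end{enumerate}
To our knowledge, no earlier quasi-posterior for IV regression has been shown to adapt to both smoothness and ill-posedness, even up to logarithmic factors.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:method} defines the quasi-posterior. Section~\ref{sec:theory} states the results, Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

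\section{Notations and Setup}\label{sec:setup}

\subsection{Notations}

The data $\mathcal D_n=\{(x_i,y_i,z_i)\}_{i\le n}$ are i.i.d.\ copies of $(\bx,\by,\bz)$, and $X,Y,Z$ collect the sample values. We write $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_\infty$ for the $L_2$ norm, inner product and essential supremum under the data distribution $P$. On $\mathbb R^n$ we use $\langle v,v'\rangle_n=n^{-1}\sum_iv_iv_i'$ and the corresponding norm $\|\cdot\|_n$. Where a vector is expected, a function stands for its sample values. The all-ones vector is $\one$.

``W.h.p.'' means with probability tending to one. Constants, including those hidden in $\lesssim$ and $\asymp$, do not depend on $n$. We allow $P$ to change with $n$, so the results are uniform over any family on which the assumptions hold uniformly.

\subsection{Instrumental Variable Regression}

The model is
\[
\by=f_0(\bx)+\bu,\qquad \EE(\bu\mid\bz)=0.
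\]
Put $U=Y-f_0(X)$, and let $Eh=\EE(h(\bx)\mid\bz=\cdot)$ be the conditional expectation operator, which is unknown.

Regularity is measured with an orthonormal sequence $\{\varphi_i\}$ in $L_2(\mu)$, for a reference measure $\mu$. For $f=\sum_if_i\varphi_i$ and $a\ge0$, let
\[
|f|_a^2=\sum_i i^af_i^2,\qquad P_jf=\sum_{i\le j}f_i\varphi_i,\qquad Q_jf=f-P_jf,\qquad V_j=\operatorname{span}\{\varphi_i:i\le j\}.
\]
The priors are built from a kernel $k_x=\sum_i\lambda_i\varphi_i\otimes\varphi_i$. In \citet{wang2021}, $\mu=P(dx)$ and $\{\varphi_i\}$ is the Mercer basis of $k_x$. Then $|\cdot|_0=\|\cdot\|_2$, and the norms $|\cdot|_a$ are equivalent to their power space norms. In their Mat\'ern setting in dimension $d$, $|\cdot|_a$ is a Sobolev norm of order $ad/2$. A general $\mu$ lets us use a known basis, such as the Fourier basis. The norm $|\cdot|_0$ is then equivalent to $\|\cdot\|_2$ whenever $P(dx)$ has a $\mu$-density bounded away from zero and infinity.

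\subsection{Dual/Minimax Formulation of IV}

An \emph{adversary} $m=(\cI_m,\nu_m)$ consists of a normed space of functions of $z$ and a penalty $\nu_m>0$. For $r\in\mathbb R^n$ define
\begin{equation}\label{eq:N}
N_m(r)=\sup\big\{\langle r,g\rangle_n:\ g\in\cI_m,\ \|g\|_n^2+\nu_m\|g\|_{\cI_m}^2\le1\big\}.
\end{equation}
Optimizing over the scale of $g$ gives
\[
N_m(r)^2=\sup_{g\in\cI_m}\big\{2\langle r,g\rangle_n-\|g\|_n^2-\nu_m\|g\|_{\cI_m}^2\big\}.
\]
At $r=Y-f(X)$ this is the dual objective of \citet{dikkala2020}. The quasi-posterior of \citet{wang2021} fixes one adversary and reweights $\mathcal{GP}(0,k_x)$ by $\exp\{-\frac n2N_m(Y-f(X))^2\}$.

\section{Adaptive Quasi-Bayesian Analysis of Dual IV}\label{sec:method}

Let $\omega_1,\dots,\omega_n$ be independent random signs, and put
\[
R_m(r)=\big\{\EE_\omega N_m\big((\omega_ir_i)_{i\le n}\big)^2\big\}^{1/2}.
\]
Given a finite dictionary $\cM$ of adversaries and a prior $\Pi$, define
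\begin{equation}\label{eq:loss}
\ell_n(f)=\max_{m\in\cM}\big(N_m(r)-2R_m(r)-2R_m(\one)\big)_+^2,\qquad r=Y-f(X),
\end{equation}
and the quasi-posterior
\begin{equation}\label{eq:post}
\Pi(df\given)\propto e^{-n\ell_n(f)/2}\,\Pi(df).
\end{equation}
The \emph{default dictionary} uses one space $\cI$ and the penalties $2^{-k}$, for integers $0\le k\le\log^2n$. The subtracted terms in \eqref{eq:loss} neutralize adversaries that only fit noise, so the loss is small near $f_0$. Away from $f_0$, one effective adversary is enough to make it large.

If $\cI_m$ is a reproducing kernel Hilbert space (RKHS) with Gram matrix $K_{zz}$, then
\begin{equation}\label{eq:closed}
N_m(r)^2=\frac1nr^\top Lr,\qquad R_m(r)^2=\frac1n\sum_iL_{ii}r_i^2,\qquad L=K_{zz}(K_{zz}+n\nu_mI)^{-1}.
\end{equation}
One eigendecomposition of $K_{zz}$ therefore serves the whole default dictionary.

For the prior, let $G_{\tau,\beta}$ be the law of $\tau\sum_i\lambda_i^{1/2}i^{-\beta/2}\xi_i\varphi_i$, where the $\xi_i$ are independent standard normal variables. We consider three choices.
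\begin{itemize}
\item $\Pi_{\rm gp}=G_{1,0}=\mathcal{GP}(0,k_x)$ is the prior of \citet{wang2021}.
\item $\Pi_{\rm sc}$ mixes $G_{\tau,0}=\mathcal{GP}(0,\tau^2k_x)$ over $\log\tau\sim N(0,1)$. It requires only the kernel.
\item $\Pi_{\rm all}$ mixes $G_{\tau,\beta}$ over the same $\tau$ and an independent $\beta$ with $\PP(\beta=k)=2^{-k-1}$, $k\ge0$. It requires a known basis.
\end{itemize}

\section{Asymptotic Analysis}\label{sec:theory}

We first give the assumptions, then the contraction rates, and finally the coverage of credible balls.

\subsection{Assumptions in the Analysis}

Throughout, $A\ge1$ is a constant that the procedure does not know. Each assumption becomes weaker as $A$ increases.

Assumption~\ref{ass:kernel} contains the eigendecay and embedding conditions of \citet{wang2021}. For a uniformly bounded basis, $a_0$ can be any number above one.

\begin{assumption}\label{ass:kernel}
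For some $0\le a_0<b$, we have $A^{-1}\le\lambda_ii^{b+1}\le A$ for all $i$, and $\sum_ii^{-a_0}\varphi_i(\bx)^2\le A^2$ almost surely.
\end{assumption}

Assumption~\ref{ass:smooth} describes the smoothness of $f_0$, which is no longer tied to $b$. It holds if $|f_0|_s^2\le A$.

\begin{assumption}\label{ass:smooth}
For some $s>a_0$, $f_0=\sum_if_{0i}\varphi_i$ satisfies $|Q_jf_0|_0^2\le A(j+1)^{-s}$ for all $j\ge0$.
\end{assumption}

Assumption~\ref{ass:link} is the sieve form of the link conditions \citep{blundell2007,chen2011}. Its mild case includes $\sigma_j=\rho j^{-p}$, where the instrument strength $\rho$ may tend to zero like $n^{-c}$ for any $c<1/2$.

\begin{assumption}\label{ass:link}
There are $1\ge\sigma_1\ge\sigma_2\ge\dots>0$ such that, for all $j\ge1$ and all $h$ with $|h|_{a_0}<\infty$,
\[
\|EP_jh\|_2\ge A^{-1}\sigma_j|P_jh|_0,\qquad \|EQ_jh\|_2\le A\sigma_j|Q_jh|_0 .
\]
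The problem is either \emph{mild}, meaning that $\sigma_{2j}\ge\sigma_j/A$ for all $j$ and $n\sigma_1^2\ge n^{1/A}$, or \emph{severe}, meaning that $\log(1/\sigma_j)\asymp j^p$ for $j\ge2$ and some $p>0$.
\end{assumption}

The rates are expressed through
\begin{equation}\label{eq:J}
J=\min\{j\ge1:j^{s+1}\ge n\sigma_j^2\},\qquad \epsilon_n=J^{-s/2},\qquad \delta_n=(J/n)^{1/2}.
\end{equation}
For $\sigma_j=\rho j^{-p}$ we have $J\asymp(n\rho^2)^{1/(s+2p+1)}$. In the severe case, $J\asymp(\log n)^{1/p}$.

Assumption~\ref{ass:noise} trades the tails of the residual against the richness of the dictionary. In the mild case $J$ grows polynomially, so the default dictionary meets both size conditions.

\begin{assumption}\label{ass:noise}
One of the following holds.

\emph{(a)} Every $\cI_m$ is an RKHS, $\EE(\bu^2\mid\bz)\le A$, and $|\cM|=o(J)$.

\emph{(b)} $\PP(|\bu|>t\mid\bz)\le2e^{-t^2/A}$ for all $t>0$, and $\log n\cdot\log(n|\cM|)=o(J)$.
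\end{assumption}

Assumption~\ref{ass:first} asks that the dictionary contain one good adversary, whose identity is unknown. Part (i) says that it uses about $J$ degrees of freedom. Part (ii) asks only for a fixed positive correlation with $Eh$.

\begin{assumption}\label{ass:first}
There is a deterministic sequence of adversaries $m_*=(\cI_*,\nu_*)\in\cM$ with the following properties, where $N_*=N_{m_*}$ and $R_*=R_{m_*}$.

\emph{(i)} $R_*(U)+R_*(\one)\le A\delta_n$ w.h.p.

\emph{(ii)} For every integer $D\ge1$ there is a constant $A_D\ge1$ such that, for large $n$, each $h\in V_{DJ}$ has a $g\in\cI_*$ with
\[
\|g\|_2\le1,\qquad\langle Eh,g\rangle_2\ge A^{-1}\|Eh\|_2,\qquad\nu_*^{1/2}\|g\|_{\cI_*}+\delta_n\|g\|_\infty\le A_D .
\]
\end{assumption}

The next proposition gives primitive conditions, and shows that our assumptions include those of \citet{wang2021}. We call the residual \emph{uniformly square integrable} if
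\begin{equation}\label{eq:UI}
\lim_{t\to\infty}\sup_n\big\|\EE(\bu^21\{|\bu|>t\}\mid\bz)\big\|_\infty=0 .
\end{equation}
Any fixed distribution with finite variance qualifies when $\bu$ is independent of $\bz$.

\begin{proposition}\label{prop:verify}
Let Assumptions~\ref{ass:kernel}--\ref{ass:link} hold, and let $q>1$ and $\nu\asymp J^{-q}$. After enlarging $A$, the adversary $(\cI,\nu)$ satisfies Assumption~\ref{ass:first}(i) under either of the following conditions.
\begin{enumerate}
\item[(a)] $\cI$ is a separable RKHS with a bounded kernel, whose eigenvalues under $P(dz)$ satisfy $\lambda_i'\lesssim i^{-q}$, and \eqref{eq:UI} holds.
\item[(b)] $J\asymp n^{1/(q+1)}$. The unit ball of $\cI$ is uniformly bounded, and the critical radius of its local Rademacher complexity at sample size $l$ is $\lesssim l^{-q/(2q+2)}$. Either the residual has the tail bound of Assumption~\ref{ass:noise}(b), or $\cI$ is an RKHS and \eqref{eq:UI} holds.
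\end{enumerate}
It satisfies Assumption~\ref{ass:first}(ii) under either of the following conditions.
\begin{enumerate}
\item[(c)] $\sigma_j=j^{-p}$ with $2p\le q$, and $\|Eh\|_\cI\lesssim|h|_{q-2p}$.
\item[(d)] $\cI$ is an RKHS whose eigenpairs $(\lambda_i',\psi_i)$ satisfy $\lambda_i'\gtrsim i^{-q}$ and $\sum_ii^{-a_0}\psi_i(\bz)^2\le A^2$. For all $j$ and $h\in V_j$, the projection of $Eh$ onto $\operatorname{span}\{\psi_i:i\le Aj\}$ has norm at least $A^{-1}\|Eh\|_2$.
\end{enumerate}
The assumptions of \citet[Section 4.1]{wang2021} imply Assumptions~\ref{ass:kernel}--\ref{ass:link} with $s=b$ and $\sigma_j=j^{-p}$, together with (b) and (c) for $q=b+2p$.
\end{proposition}

In (a) and (d), the order $q$ of the first-stage kernel is unrelated to $s$ and $p$. One pair of kernels can therefore serve a whole family of problems.

\begin{example}
Let $\bz$ be uniform on the circle, and let $\{\varphi_i\}$ be the trigonometric basis. With probability $\rho$ let $\bx=\bz+\mathbf e$, where $\mathbf e$ is independent and symmetric with Fourier coefficients $c_k$. Otherwise let $\bx$ be an independent uniform draw. Then $E\varphi_1=\varphi_1$ and $E\varphi_i=\rho c_{\lfloor i/2\rfloor}\varphi_i$ for $i\ge2$. If $c_k\asymp k^{-p}$ and $n\rho^2\ge n^{1/A}$, the problem is mild with $\sigma_j=\rho j^{-p}$. If $\mathbf e$ is wrapped normal and $\rho=1$, it is severe.

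Fix periodic Mat\'ern kernels for the two stages, with any $b,q>1$. Under \eqref{eq:UI}, conditions (a) and (d) hold for all these designs and all $s>1$. We may also append independent, irrelevant coordinates to $\bz$ and include a copy of the default dictionary for each coordinate. In the mild case, Assumption~\ref{ass:noise}(b) permits $\exp\{o(J/\log n)\}$ of them.
\end{example}

\subsection{Contraction Rates}

\subsubsection{Adaptive $L_2$ and Sobolev rates}

The following theorem is the main result. It covers both \eqref{eq:loss} and the loss $\ell_n^\circ(f)=N_*(Y-f(X))^2$, which uses the good adversary alone.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:kernel}--\ref{ass:first} hold in the mild case. Suppose that
\[
\Pi=\Pi_{\rm all},\qquad\text{or}\qquad\Pi=\Pi_{\rm sc}\text{ and }s<b+1,\qquad\text{or}\qquad\Pi=\Pi_{\rm gp}\text{ and }s=b .
\]
Then for every $0\le a<\min(s,b)$ there is a constant $M$ such that, w.h.p.,
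\begin{equation}\label{eq:main}
\Pi\big(|f-f_0|_a>MJ^{(a-s)/2}\ \text{ or }\ \|E(f-f_0)\|_2>M\delta_n\given\big)\le e^{-J},
\end{equation}
and the quasi-posterior mean satisfies $|\hat f_n-f_0|_a\le MJ^{(a-s)/2}$. The same holds with $\ell_n^\circ$ in place of $\ell_n$.
\end{theorem}

For $\sigma_j=\rho j^{-p}$, the squared rate in the norm $|\cdot|_a$ is $(n\rho^2)^{-(s-a)/(s+2p+1)}$. With $\ell_n$, the default dictionary and either mixture prior, the procedure uses none of $s,p,\rho,A$.

\begin{remark}[Optimality]\label{rem:lower}
The argument of \citet{chen2011} shows that these rates cannot be improved, even if $E$ is known. Fix any law of $(\bx,\bz)$ satisfying Assumptions~\ref{ass:kernel} and~\ref{ass:link}. For a small $c>0$, let
\[
f_0=cJ^{-(s+1)/2}\sum_{J<i\le2J}\pm\varphi_i,\qquad\by=(Ef_0)(\bz)+\xi,
\]
with $\xi$ an independent standard normal variable. Assumption~\ref{ass:smooth} holds, and the residual is conditionally centered and sub-Gaussian. The Kullback--Leibler divergence between sample distributions that differ in one sign is at most $2c^2A^2n\sigma_J^2J^{-s-1}\le2c^2A^2$. Assouad's lemma gives a lower bound of order $J^{(a-s)/2}$ in $|\cdot|_a$, in both the mild and the severe case. In the mild case $\|Eh\|_2\gtrsim\sigma_J|h|_0$ on $V_{2J}$, so it also gives the lower bound $\delta_n$ for $Ef_0$.
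\end{remark}

Taking a dictionary with one element, and using Proposition~\ref{prop:verify}, sharpens the earlier theorem for the earlier procedure.

\begin{corollary}\label{cor:original}
Consider the quasi-posterior and assumptions of \citet{wang2021}, with any penalty $\nu\asymp n^{-(b+2p)/(b+2p+1)}$. Replace boundedness of the residual by the tail bound of Assumption~\ref{ass:noise}(b) or, if $\cI$ is an RKHS, by \eqref{eq:UI}. Then \eqref{eq:main} holds with $s=b$ and $\sigma_j=j^{-p}$. It continues to hold if their condition $\|Eh\|_\cI\lesssim|h|_b$ is replaced by Assumption~\ref{ass:first}(ii).
\end{corollary}

For unbounded residuals, \citet{wang2021} assume sub-Gaussian tails and lose a factor $\log n$. Our bounds have no such factor. Note that our tail conditions are imposed conditionally on $\bz$.

\subsubsection{General priors}

Theorem~\ref{thm:main} follows from a result that does not require Gaussian structure. For a given $a$, write $T_j(f)=j^{-a/2}|Q_jf|_a$.

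\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:kernel}--\ref{ass:first} hold in the mild case, and fix $a\in[a_0,s)$. Let $\Pi$ be a prior on $\{|f|_a<\infty\}$, possibly depending on $n$, with the following properties.
\begin{enumerate}
\item[(P1)] For some constant $C$ and all large $n$,
\[
\Pi\big(\|E(f-f_0)\|_2\le C\delta_n,\ \|f-f_0\|_\infty\le\tfrac14\big)\ge e^{-CJ}.
\]
\item[(P2)] For every $\eta>0$ there is an integer $B$ such that, for all $j$ and $n$,
\[
\Pi\big(T_{Bj}(f)>\eta|Q_jf|_0\big)\le2e^{-j}.
\]
\end{enumerate}
Then for every $\Lambda>0$ there is a constant $M$ such that, w.h.p.\ and for either loss,
\[
\Pi\Big(|f-f_0|_{a'}\le MJ^{(a'-s)/2}\text{ for all }a'\in[0,a],\ \ \|E(f-f_0)\|_2\le M\delta_n\given\Big)\ge1-e^{-\Lambda J}.
\]
\end{theorem}

Condition (P1) is a prior mass condition in the style of \citet{ghosal2000}. Condition (P2) replaces their sieve condition. It says that the tail of a prior draw shrinks as the cutoff grows. It does not involve $s$ or $E$, is invariant under rescaling of $f$, and is preserved by mixing priors that share the same $B$. These properties make adaptation possible.

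\subsubsection{Adaptation to the type of ill-posedness}

A different distribution for the scale handles the severe case as well. Put $\tau_n=e^{-\sqrt{\log n}}$ and $\pi_n=\exp(-\tau_n^{-3})$.

\begin{theorem}\label{thm:severe}
Use $\ell_n$ with the default dictionary, and the prior $(1-\pi_n)G_{\tau_n,0}+\pi_n\Pi_{\rm sc}$. Let Assumptions~\ref{ass:kernel}--\ref{ass:first} hold, without the conditions on $|\cM|$, and let $s<b+1$. In both the mild and the severe case, for every $0\le a<\min(s,b)$ there is a constant $M$ such that
\[
\Pi\big(|f-f_0|_a>MJ^{(a-s)/2}\given\big)\to0\quad\text{in probability}.
\]
\end{theorem}

In the severe case the squared rate is $(\log n)^{-(s-a)/p}$, which is optimal by Remark~\ref{rem:lower}.

\subsection{Frequentist Properties of the Credible Balls}

Confidence balls cannot in general be both honest and adaptive over a wide range of smoothness. As in the white noise model \citep{szabo2015}, we restrict attention to self-similar functions. Fix $\gamma\in(0,1)$, and let $r_n$ be the smallest radius for which $\Pi(|f-\hat f_n|_a\le r_n\given)\ge\gamma$.

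\begin{theorem}\label{thm:ball}
In the setting of Theorem~\ref{thm:main}, suppose also that $|Q_jf_0|_0^2\ge j^{-s}/A$ for all $j\ge1$. Then there is a constant $K$ such that, w.h.p.,
\[
K^{-1}J^{(a-s)/2}\le r_n\le KJ^{(a-s)/2}\qquad\text{and}\qquad|f_0-\hat f_n|_a\le Kr_n .
\]
\end{theorem}

The constant $K$ depends on the constants in the assumptions. Any diverging inflation factor gives coverage without knowledge of them.

\section{Related Work}\label{sec:related}

\subsection{Quasi-Bayesian Analysis and IV}

\citet{liao2011} proved consistency of quasi-posteriors, and \citet{florens2012} studied a regularized Gaussian version. \citet{kato2013} obtained minimax contraction in the mild and severe cases, with sieve priors whose dimension is set in advance. \citet{wang2021} is the closest work. We use its dual quasi-likelihood, its embedding condition and its Fubini argument for the marginal quasi-likelihood. \citet{wang2022} learn the first-stage kernel for a given prior. \citet{kankanala2025} proves contraction and Bernstein--von Mises theorems for nonlinear moment restrictions, using GP priors of a given regularity. We treat only linear restrictions.

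\subsection{Kernelized IV and Adaptive Point Estimation}

\citet{meunier2024} and \citet{baquet2026} analyze two-stage kernel estimators, including unidentified models, which we do not cover. \citet{han2026} derive minimax rates under weak instruments. These rates use regularization chosen from the problem parameters. Data-driven choices for point estimators are studied by \citet{johannes2011}, \citet{horowitz2014}, \citet{chen2025} and \citet{tan2026}. Those results do not concern posterior distributions.

\subsection{Other Related Work}

Bayesian adaptation with a known operator is studied by \citet{knapik2016} and \citet{gugushvili2020}. The latter use Gaussian scale mixtures. \citet{trabs2018} treats an unknown operator with a true likelihood, up to logarithmic factors. Condition (P2) is related to the exclusion of rough mixture components by small-ball estimates in \citet{rousseau2017} and \citet{gugushvili2020}. It can also be read as a version, for the prior, of the polished tail condition of \citet{szabo2015}. Our lower bound on the credible radius follows the strategy of \citet{rousseau2020}.

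The loss \eqref{eq:loss} combines two older ideas. Maximizing a centered statistic over resolutions comes from adaptive testing \citep{horowitz2001,breunig2024}. Calibration by random signs comes from Rademacher penalization \citep{koltchinskii2001}.

\section{Conclusion}\label{sec:conclusion}

Letting the adversary choose its regularization yields a quasi-posterior that is minimax optimal without knowledge of the smoothness, the ill-posedness or the instrument strength. The quasi-posterior is no longer Gaussian, although its density with respect to the prior is explicit up to normalization for kernel adversaries. We have not studied sampling algorithms or finite-sample performance. In particular, the prior in Theorem~\ref{thm:severe} is designed for asymptotic optimality. The analysis retains the two-sided link condition and the restriction $s>a_0$.

\appendix

\section{Proof of the Asymptotic Results}\label{app:proofs}

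\subsection{Additional Notations and Conventions}

Throughout, $n$ is large, $h=f-f_0$, and $\ell$ denotes either $\ell_n$ or $\ell_n^\circ$. The constant $C$ may change between occurrences. We assume the suprema in \eqref{eq:N} are measurable.

By Assumption~\ref{ass:kernel} and Cauchy--Schwarz, $\|h\|_\infty\le A|h|_{a_0}$. Almost surely, $|h(x_i)|\le\|h\|_\infty$ holds simultaneously for all $h$ with $|h|_{a_0}<\infty$, by density of finite series with rational coefficients. Summing Assumption~\ref{ass:smooth} over dyadic blocks gives
\begin{equation}\label{eq:f0}
|Q_jf_0|_a^2\lesssim j^{a-s}\quad(a<s),\qquad|P_jf_0|_a^2\lesssim j^{a-s}\quad(a>s).
\end{equation}
We always have $J\lesssim n^{1/(s+1)}$. In the mild case, $\sigma_j/\sigma_i\ge A^{-1}(i/j)^{\log_2A}$ for $i\le j$. Together with \eqref{eq:J}, this shows that for some $c>0$ and each fixed $D$,
\begin{equation}\label{eq:mild}
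J\ge n^c,\qquad\delta_n\asymp\sigma_J\epsilon_n,\qquad\sigma_{DJ}\asymp\sigma_J .
\end{equation}

For $a\ge a_0$, all the norms we need are controlled by
\[
\Delta_j(h)=\sigma_j^{-1}\|EP_jh\|_2+T_j(h).
\]
Indeed, $|P_jh|_{a'}\le j^{a'/2}|P_jh|_0$ and $|Q_jh|_{a'}\le j^{a'/2}T_j(h)$ for $0\le a'\le a$. Assumption~\ref{ass:link} then gives
\begin{equation}\label{eq:Delta}
|h|_{a'}\le Aj^{a'/2}\Delta_j(h),\qquad\|h\|_\infty\le A^2j^{a_0/2}\Delta_j(h),\qquad\|Eh\|_2\le A\sigma_j\Delta_j(h).
\end{equation}

We call a sequence $\kappa\ge J$ \emph{admissible} if Assumption~\ref{ass:noise} holds with $\kappa$ in place of $J$. We will take $\kappa=J$ except in the severe case.

\subsection{Background and Auxiliary Results}

We use three standard deviation bounds.
\begin{itemize}
\item \emph{Convex concentration} \citep[Theorem 7.12, recentered at the mean]{boucheron2013}. Let $v_1,\dots,v_n$ be independent with $|v_i|\le H$, and let $F$ be convex and $1$-Lipschitz for $\|\cdot\|_n$. For a universal $c_0$ and all $t\ge1$,
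\[
\PP\big(|F(v)-\EE F(v)|>c_0H\sqrt{t/n}\big)\le e^{-t}.
\]
\item \emph{Bernstein's inequality.} Consider an average of $n$ i.i.d.\ variables bounded by $H$ with second moment at most $V$. Each one-sided deviation from its mean exceeds $\sqrt{2Vt/n}+Ht/n$ with probability at most $e^{-t}$.
\item \emph{Weighted chi-square bound} \citep[Lemma 1]{laurent2000}. For summable $c_i\in[0,1]$,
\[
\PP\Big(\sum_ic_i\xi_i^2>2\sum_ic_i+3t\Big)\le e^{-t}.
\]
\end{itemize}

\subsubsection{Self-normalization}

Both $N_m$ and $R_m$ are seminorms bounded by $\|\cdot\|_n$. By the contraction principle for random signs, $R_m(v)\le R_m(v')$ whenever $|v_i|\le|v_i'|$ for all $i$. In particular,
\begin{equation}\label{eq:contract}
R_m(h)\le\|h\|_\infty R_m(\one).
\end{equation}

\begin{lemma}\label{lem:self}
Given $Z$, let $v_1,\dots,v_n$ be independent with $|v_i|\le H$, and put $\bar v=\EE(v\mid Z)$. For each $m$ and $t\ge1$, with conditional probability at least $1-2e^{-t}$,
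\[
N_m(v)\le\|\bar v\|_n+2R_m(v)+3c_0H\sqrt{t/n}.
\]
\end{lemma}

\begin{proof}
Condition on $Z$, and let $v'$ be an independent copy of $v$. Symmetrization gives
\[
\EE N_m(v-\bar v)\le\EE N_m(v-v')\le2\EE N_m\big((\omega_iv_i)_i\big)\le2\EE R_m(v).
\]
Hence $\EE N_m(v)\le\|\bar v\|_n+2\EE R_m(v)$. Apply convex concentration to $N_m$ and to $R_m$.
\end{proof}

The residual enters the contraction proof only through the following event, which does not depend on $f$. This is why exponential tail bounds on $\bu$ are unnecessary.

\begin{lemma}\label{lem:noise}
Let $\kappa$ be admissible. W.h.p., the bound in Assumption~\ref{ass:first}(i) holds and
\begin{equation}\label{eq:noise}
N_m(U)\le2R_m(U)+R_m(\one)+\sqrt{\kappa/n}\qquad\text{for all }m\in\cM .
\end{equation}
We denote this event by $\Omega_n$.
\end{lemma}

\begin{proof}
In case (a) of Assumption~\ref{ass:noise}, fix $m$ and put $d=\tr L=nR_m(\one)^2$. By \eqref{eq:closed},
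\[
n\{N_m(U)^2-R_m(U)^2\}=\sum_{i\ne k}L_{ik}u_iu_k .
\]
Given $Z$, this sum has mean zero and variance at most $2A^2\tr L^2\le2A^2d$. It exceeds $d+\kappa$ with probability at most $2A^2d/(d+\kappa)^2\le A^2/\kappa$. A union bound over the $o(\kappa)$ adversaries proves \eqref{eq:noise}.

In case (b), let $H^2=4A\log n$ and $v_i=u_i1\{|u_i|\le H\}$. Then $v=U$ w.h.p. Since $\EE(\bu\mid\bz)=0$, Cauchy--Schwarz gives $\|\bar v\|_n\lesssim n^{-2}$. Apply Lemma~\ref{lem:self} to every $m$ with $t=\log(n|\cM|)$, and note that $H^2t=o(\kappa)$.
\end{proof}

On $\Omega_n$, the definition \eqref{eq:loss} and the bound \eqref{eq:contract} give, for every $f$ and either loss,
\begin{equation}\label{eq:compare}
N_*(U-h)=\sqrt{\ell_n^\circ(f)}\le\sqrt{\ell(f)}+2A(1+\|h\|_\infty)\delta_n .
\end{equation}

\subsubsection{Preliminary results for the GP priors}

\begin{lemma}\label{lem:gauss}
Let $f\sim G_{\tau,\beta}$ with $\beta\ge0$, let $0\le a<b$, and put $W_j=\tau^2j^{-(b+1+\beta)}$. There is a constant $C$, independent of $\tau$ and $\beta$, such that for $l\ge j$ and $t>0$,
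\begin{equation}\label{eq:G1}
\PP\big(T_l(f)^2>CW_j(j/l)^{b+1}(l+t)\big)\le e^{-t}.
\end{equation}
For every nonempty $S\subset\{1,\dots,j\}$, all numbers $\bar f_i$ and every $\eta>0$,
\begin{equation}\label{eq:G2}
\PP\Big(\sum_{i\in S}(i/j)^a(f_i-\bar f_i)^2\le\eta W_j|S|\Big)\le(eA\eta)^{|S|/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v_i=\tau^2\lambda_ii^{-\beta}$ be the variance of $f_i$. For $i\ge j$ we have $v_i\le AW_j(j/i)^{b+1}$, so
\[
T_l(f)^2\le AW_j(j/l)^{b+1}\sum_{i>l}(l/i)^{b+1-a}\xi_i^2 .
\]
The weights in the sum are at most one and add up to at most $l/(b-a)$. The weighted chi-square bound gives \eqref{eq:G1}.

For $i\le j$ we have $(i/j)^av_i\ge W_j/A$. Anderson's inequality reduces \eqref{eq:G2} to $\bar f=0$. It then follows from the Chernoff bound $\PP(\chi_k^2\le ck)\le(ec)^{k/2}$.
\end{proof}

We also use the elementary bound
\begin{equation}\label{eq:shift}
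\PP(|f_i-f_{0i}|\le\alpha)\ge e^{-f_{0i}^2/(2v_i)}\,\PP(|f_i|\le\alpha)\gtrsim e^{-f_{0i}^2/(2v_i)}\min(1,\alpha/\sqrt{v_i}).
\end{equation}

\subsection{Marginal Quasi-Likelihood Bound}

\begin{proposition}\label{prop:evidence}
Let $\kappa$ be admissible. Suppose that for some constant $C$, the set
\[
\mathcal B=\big\{f:\|Eh\|_2\le C\sqrt{\kappa/n},\ \|h\|_\infty\le\tfrac14\big\}
\]
has prior mass at least $e^{-C\kappa}$. Then there is a constant $C_1$ such that, w.h.p., $\int e^{-n\ell/2}d\Pi\ge e^{-C_1\kappa}$. On this event, for every measurable $S$,
\begin{equation}\label{eq:transfer}
\Pi(S\given)\le e^{C_1\kappa}\int_Se^{-n\ell/2}\,d\Pi\le e^{C_1\kappa}\,\Pi(S).
\end{equation}
\end{proposition}

\begin{proof}
Fix $f\in\mathcal B$, and consider the inequalities
\begin{equation}\label{eq:good}
\|Eh\|_n^2\le\|Eh\|_2^2+\kappa/n,\qquad N_m(h)\le\|Eh\|_n+2R_m(h)+c_0\sqrt{\kappa/n}\quad\text{for all }m .
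\end{equation}
The variance of $\|Eh\|_n^2$ is at most $\|Eh\|_2^2/n$, so the first fails with probability $O(1/\kappa)$. By Lemma~\ref{lem:self}, the second fails with probability at most $2|\cM|e^{-\kappa}$. Both bounds tend to zero uniformly over $\mathcal B$. By Fubini's theorem and Markov's inequality, w.h.p.\ \eqref{eq:good} holds on a subset of $\mathcal B$ of prior mass at least $\Pi(\mathcal B)/2$.

For $f$ in this subset, on $\Omega_n$, and for every $m$,
\begin{align*}
N_m(U-h)-2R_m(U-h)-2R_m(\one)
&\le\{N_m(U)-2R_m(U)-R_m(\one)\}\\
&\quad+\{N_m(h)+2R_m(h)-R_m(\one)\}\\
&\le C\sqrt{\kappa/n}+4R_m(h)-R_m(\one)\\
&\le C\sqrt{\kappa/n}.
\end{align*}
The last step uses \eqref{eq:contract} and $\|h\|_\infty\le1/4$. Thus $\ell_n(f)\lesssim\kappa/n$, and \eqref{eq:compare} gives $\ell_n^\circ(f)\lesssim\kappa/n$. Integrating over the subset proves the lower bound. The last inequality in \eqref{eq:transfer} holds because $\ell\ge0$.
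\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We first show that, under the quasi-posterior, the whole error is bounded by its high-frequency part and a small remainder. No bound on the size of $f$ is assumed. We then use (P2) to absorb the high-frequency part.

\begin{proposition}\label{prop:stable}
In the setting of Proposition~\ref{prop:evidence}, let $a\in[a_0,s)$ and suppose $|f|_a<\infty$ $\Pi$-almost surely. Fix $\Lambda>0$ and an integer $D$. Let $j\le DJ$ be such that $\bar\epsilon_n=\kappa/(n\delta_n\sigma_j)$ satisfies $j^{a_0/2}\bar\epsilon_n\to0$. Then there is a constant $C$, depending on $\Lambda$ and $D$, such that w.h.p.
\[
\Pi\big(\Delta_j(h)>4A^2T_j(h)+C\bar\epsilon_n\given\big)\le e^{-\Lambda\kappa}.
\]
\end{proposition}

It is essential that the coefficient $4A^2$ does not depend on $\Lambda$ or $D$.

\begin{proof}
Put $t=(C_1+\Lambda+2)\kappa$ and $\zeta=\sqrt{t/n}\ge\delta_n$.

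\emph{Step 1.} Fix $f$, and let $g$ be the function given by Assumption~\ref{ass:first}(ii) for $P_jh$. Put
\[
\Gamma=1+\nu_*^{1/2}\|g\|_{\cI_*}+\zeta\|g\|_\infty\le2A_D\zeta/\delta_n .
\]
Apply Bernstein's inequality to $g(\bz)^2$ and to $h(\bx)g(\bz)$. With probability at least $1-2e^{-t}$,
\[
\|g\|_n^2\le1+\sqrt2\,\zeta\|g\|_\infty+\zeta^2\|g\|_\infty^2,\qquad
\langle Eh,g\rangle_2\le\langle h,g\rangle_n+2\Gamma\zeta\|h\|_\infty .
\]
The first bound gives $\|g\|_n^2+\nu_*\|g\|_{\cI_*}^2\le\Gamma^2$, and hence $\langle h,g\rangle_n\le\Gamma N_*(h)$. By the choice of $g$ and Assumption~\ref{ass:link},
\[
\langle Eh,g\rangle_2\ge A^{-1}\|EP_jh\|_2-\|EQ_jh\|_2\ge A^{-1}\|EP_jh\|_2-A\sigma_jT_j(h).
\]
Therefore, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:test}
\Delta_j(h)\le(A^2+1)T_j(h)+\frac{2AA_D\zeta}{\delta_n\sigma_j}\big\{N_*(h)+2\zeta\|h\|_\infty\big\}.
\end{equation}

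\emph{Step 2.} By Fubini's theorem and Markov's inequality, w.h.p.\ the set of $f$ violating \eqref{eq:test} has prior mass at most $e^{\kappa-t}$. On the set $\{\ell>2\zeta^2\}$, the quasi-likelihood is at most $e^{-t}$. By \eqref{eq:transfer}, the union of the two sets has quasi-posterior mass at most $2e^{(C_1+1)\kappa-t}\le e^{-\Lambda\kappa}$.

\emph{Step 3.} Take $f$ outside this union, and work on $\Omega_n$. Lemma~\ref{lem:noise} gives $N_*(U)\lesssim\zeta$, so \eqref{eq:compare} gives
\[
N_*(h)\le N_*(U-h)+N_*(U)\le C\zeta(1+\|h\|_\infty).
\]
Substitute this into \eqref{eq:test}, and bound $\|h\|_\infty$ by \eqref{eq:Delta}. We obtain
\[
\Delta_j(h)\le2A^2T_j(h)+C\bar\epsilon_n+Cj^{a_0/2}\bar\epsilon_n\,\Delta_j(h).
\]
The coefficient of $\Delta_j(h)$ on the right is eventually below $1/2$, and $\Delta_j(h)$ is finite. Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
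By (P1), Proposition~\ref{prop:evidence} applies with $\kappa=J$. Let $B$ be given by (P2) for $\eta=1/(8A^3)$, and set
\[
j_0=\lceil C_1+\Lambda+1\rceil J,\qquad j=Bj_0 .
\]
By \eqref{eq:mild}, $\bar\epsilon_n=\delta_n/\sigma_j\lesssim\epsilon_n$. Since $s>a_0$, we have $j^{a_0/2}\bar\epsilon_n\to0$.

Apply Proposition~\ref{prop:stable} with $\Lambda+1$, and apply \eqref{eq:transfer} to the exceptional set in (P2) at index $j_0$. W.h.p., outside a set of quasi-posterior mass $3e^{-(\Lambda+1)J}$,
\[
\Delta_j(h)\le4A^2T_j(h)+C\epsilon_n\qquad\text{and}\qquad T_j(f)\le\eta|Q_{j_0}f|_0 .
\]
For such $f$, \eqref{eq:f0} and \eqref{eq:Delta} give
\[
T_j(h)\le\eta\big(|h|_0+|Q_{j_0}f_0|_0\big)+T_j(f_0)\le\eta A\Delta_j(h)+C\epsilon_n .
\]
Thus $\Delta_j(h)\le\frac12\Delta_j(h)+C\epsilon_n$, so $\Delta_j(h)\lesssim\epsilon_n$. The claimed bounds follow from \eqref{eq:Delta} and \eqref{eq:mild}.
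\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We verify the conditions of Theorem~\ref{thm:general} with index $\max(a,a_0)$, which is below $\min(s,b)$.

\emph{Step 1: condition (P2).} Apply \eqref{eq:G2} with $2j$ in place of $j$, with exponent zero, and with $S=\{j+1,\dots,2j\}$. Apply \eqref{eq:G1} with $2j$ in place of $j$ and with $l=t=Bj$, where $B\ge2$. With $G_{\tau,\beta}$-probability at least $1-2e^{-j}$,
\[
|Q_jf|_0^2\ge\frac{jW_{2j}}{e^3A},\qquad T_{Bj}(f)^2\le CB^{-b}jW_{2j}.
\]
So (P2) holds for every $G_{\tau,\beta}$, with $B$ independent of $(\tau,\beta)$. It therefore holds for every mixture of these measures.

\emph{Step 2: condition (P1).} Fix a value of $\beta$ with positive prior probability such that $b'=b+\beta>s-1$. Consider $\tau$ with $J^{b'-s}\le\tau^2\le4J^{b'-s}$. These hyperparameters have prior probability at least $e^{-C\log^2J}$ under $\Pi_{\rm sc}$ and $\Pi_{\rm all}$, and probability one under $\Pi_{\rm gp}$ when $s=b$. With $\theta=J^{-(s+1)/2}$, the coefficient variances satisfy $v_i\asymp\theta^2(J/i)^{b'+1}$.

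Put $\alpha_1=\theta\sigma_J$ and $\alpha_i=\theta\sigma_J/\sigma_i$ for $2\le i\le J$. Consider the event
\begin{equation}\label{eq:box}
|f_i-f_{0i}|\le\alpha_i\quad(i\le J),\qquad|Q_Jf|_{a_0}^2\le CJ^{a_0-s}.
\end{equation}
For large $C$, the last condition has probability at least $1/2$ by Markov's inequality, and it is independent of the others. By \eqref{eq:shift}, the negative log-probability of the others is at most a constant times
\[
J^{s-b'}|P_Jf_0|_{b'+1}^2+\sum_{i\le J}\{1+\log(J/i)\}+\log(1/\sigma_J).
\]
The first term is $O(J)$ by \eqref{eq:f0}, the second is $O(J)$ by Stirling's formula, and the third is $O(\log n)$. Hence \eqref{eq:box} has prior probability at least $e^{-CJ}$.

On \eqref{eq:box}, the bounds $\alpha_i\le\theta$ and \eqref{eq:f0} give $|h|_{a_0}^2\lesssim J^{a_0-s}$. Thus $\|h\|_\infty\to0$ and $\|EQ_Jh\|_2\lesssim\sigma_J\epsilon_n$. To bound $\|EP_Jh\|_2$, split the indices into $\{1\}$ and the blocks $(l,\min(2l,J)]$ for dyadic $l<J$. The first index contributes at most $A\theta\sigma_J$. By Assumption~\ref{ass:link}, the block starting after $l$ contributes at most
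\[
A\sigma_l\sqrt l\,\theta\sigma_J/\sigma_{2l}\le A^2\sigma_J\theta\sqrt l .
\]
Summing over the blocks gives $\|Eh\|_2\lesssim\sigma_J\epsilon_n\lesssim\delta_n$. This proves (P1), and \eqref{eq:main} follows.

\emph{Step 3: the mean.} Each of the three priors has $\int|h|_a^2\,d\Pi\le C$. By \eqref{eq:transfer}, the corresponding quasi-posterior moment is at most $Ce^{C_1J}$. Apply Theorem~\ref{thm:general} with $\Lambda=C_1+1$, and use Cauchy--Schwarz on its exceptional set. W.h.p.,
\[
|\hat f_n-f_0|_a\le MJ^{(a-s)/2}+\big(Ce^{C_1J}e^{-(C_1+1)J}\big)^{1/2}\lesssim J^{(a-s)/2}.
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:severe}}

In the mild case, the default dictionary meets the size conditions and $\log(1/\pi_n)=n^{o(1)}\le J$. So (P1) is inherited from $\Pi_{\rm sc}$, and (P2) holds by Step 1 of Appendix~\ref{app:main}. Theorem~\ref{thm:general} applies.

In the severe case, put $\kappa=\tau_n^{-2}J^{b+1-s}$. This sequence is $n^{o(1)}$ and exceeds every power of $\log n$, so it is admissible. Choose integers $j\le J\le l$, both of order $J$, with $\sigma_j\ge n^{-1/4}$ and $\sigma_l\le1/n$. Define $T_j$ with index $\max(a,a_0)$.

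Under $G_{\tau_n,0}$, consider the event that $|f_i-f_{0i}|\le1/n$ for $i\le l$ and $|Q_lf|_{a_0}\le C\tau_n$. By Markov's inequality, \eqref{eq:shift} and \eqref{eq:f0}, its negative log-probability is at most
\[
C\big(\tau_n^{-2}l^{b+1-s}+l\log n\big)\lesssim\kappa .
\]
On this event $|h|_{a_0}\to0$, and
\[
\|Eh\|_2\le\|P_lh\|_\infty+A\sigma_l|Q_lh|_0\lesssim l^{(a_0+1)/2}/n\le\sqrt{\kappa/n}.
\]
Thus Proposition~\ref{prop:evidence} applies. Since $\bar\epsilon_n\le\kappa n^{-1/4}$, Proposition~\ref{prop:stable} applies with $D=1$.

Take $t=(C_1+1)\kappa$. By \eqref{eq:G1}, with $G_{\tau_n,0}$-probability at least $1-e^{-t}$,
\[
T_j(f)^2\le C\tau_n^2j^{-b-1}(j+t)\lesssim J^{-s}.
\]
The other mixture component has weight $\pi_n\le e^{-t}$, because $\kappa=o(\tau_n^{-3})$. By \eqref{eq:transfer} and \eqref{eq:f0}, w.h.p.\ $T_j(h)\lesssim\epsilon_n$ outside a set of quasi-posterior mass $2e^{-\kappa}$. Proposition~\ref{prop:stable} then gives $\Delta_j(h)\lesssim\epsilon_n$ outside a set of vanishing mass, and \eqref{eq:Delta} completes the proof. \hfill$\square$

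\subsection{Proof of Theorem~\ref{thm:ball}}

Theorem~\ref{thm:main} gives the upper bounds on $r_n$ and $|\hat f_n-f_0|_a$. It remains to bound $r_n$ from below.

Let $M$ be the constant of that theorem for the norm $|\cdot|_0$. By self-similarity, we can fix $c\in(0,1)$ so small that $j=\lfloor cJ\rfloor$ satisfies $|Q_jf_0|_0\ge(M+1)\epsilon_n$. Then w.h.p.\ $|Q_jf|_0\ge\epsilon_n$ outside a set of quasi-posterior mass $e^{-J}$.

Put $t=(C_1+1)J$. We claim that there is $c_2>0$ such that, for all $\tau,\beta$ and every center $\bar f$,
\begin{equation}\label{eq:spread}
G_{\tau,\beta}\big(|Q_jf|_0\ge\epsilon_n,\ |f-\bar f|_a\le c_2J^{a/2}\epsilon_n\big)\le e^{-t}.
\end{equation}
If $W_j\le c_1\epsilon_n^2/J$ for a sufficiently small $c_1$, the first condition has probability at most $e^{-t}$, by \eqref{eq:G1} with exponent zero and $l=j$. Otherwise the second condition implies
\[
\sum_{i\le j}(i/j)^a(f_i-\bar f_i)^2\le Cc_2^2W_jj .
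\]
By \eqref{eq:G2}, this has probability at most $(Cc_2^2)^{j/2}$, which is below $e^{-t}$ for small $c_2$. This proves \eqref{eq:spread}.

Average \eqref{eq:spread} over the hyperprior. The bound is uniform in $\bar f$, so we may take $\bar f=\hat f_n$ in \eqref{eq:transfer}. W.h.p.,
\[
\Pi\big(|f-\hat f_n|_a\le c_2J^{(a-s)/2}\given\big)\le2e^{-J}<\gamma,
\]
and hence $r_n\ge c_2J^{(a-s)/2}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:verify}}

Write $R$ for the seminorm $R_m$ of the adversary $(\cI,\nu)$.

\emph{Condition (a).} Let $d=\tr L=nR(\one)^2$, and let $\hat\lambda_i$ be the eigenvalues of the empirical covariance operator. Then $d\le J+\nu^{-1}\sum_{i>J}\hat\lambda_i$. Ky Fan's variational principle gives $\EE\sum_{i>J}\hat\lambda_i\le\sum_{i>J}\lambda_i'\lesssim J^{1-q}$, so $\EE d\lesssim J$.

Let $k_z$ be the kernel of $\cI$, and put $\phi_i=k_z(z_i,\cdot)/\sqrt{n\nu}$ and $\Sigma_i=I+\sum_{k\ne i}\phi_k\otimes\phi_k$. Let $d_{-i}$ be the value of $d$ with $\phi_i$ removed. By the Sherman--Morrison formula,
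\[
0\le d-d_{-i}=\frac{\|\Sigma_i^{-1}\phi_i\|_\cI^2}{1+\langle\phi_i,\Sigma_i^{-1}\phi_i\rangle_\cI}\le\frac{\langle\phi_i,\Sigma_i^{-1}\phi_i\rangle_\cI}{1+\langle\phi_i,\Sigma_i^{-1}\phi_i\rangle_\cI}=L_{ii}\le1 .
\]
The Efron--Stein inequality gives $\operatorname{Var}d\le\EE d$, so $d\lesssim J$ w.h.p.

Condition on a sample $Z$ with $d\lesssim J$, and split $nR(U)^2=\sum_iL_{ii}u_i^2$ according to whether $|u_i|\le J^{1/4}$. The truncated part has mean $O(J)$ and variance $O(J^{3/2})$. The remainder is nonnegative and has mean $o(J)$ by \eqref{eq:UI}. Hence $nR(U)^2\lesssim J$ w.h.p.

\emph{Condition (b).} Let $\cI_1$ be the unit ball, and let $\bar\delta_l=Cl^{-q/(2q+2)}$ bound its critical radius at sample size $l$. In particular,
\begin{equation}\label{eq:crit}
\EE\sup\Big\{\sum_{i\le l}\omega_ig(z_i):g\in\cI_1,\ \|g\|_2\le\bar\delta_l\Big\}\lesssim l\bar\delta_l^2\lesssim l^{1/(q+1)}.
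\end{equation}
Here $\bar\delta_n^2\asymp\delta_n^2\asymp\nu$. Since $\cI_1$ is uniformly bounded and star-shaped, Theorem 14.1 of \citet{wainwright2019} shows that w.h.p.\ $\|g\|_2^2\le2\|g\|_n^2+\bar\delta_n^2$ for all $g\in\cI_1$. On this event the constraint set in \eqref{eq:N} lies in $C\delta_n^{-1}\mathcal F$, where $\mathcal F=\{g\in\cI_1:\|g\|_2\le\bar\delta_n\}$. The Kahane--Khintchine inequality gives
\[
R(v)\lesssim\frac{S(v)}{n\delta_n},\qquad S(v)=\EE_\omega\sup_{g\in\mathcal F}\sum_i\omega_iv_ig(z_i).
\]

Suppose the residual is conditionally sub-Gaussian. By conditional quantile coupling, there are i.i.d.\ sub-Gaussian variables $\chi_i\ge1+|u_i|$ that are independent of $Z$. By the contraction principle, it suffices to show $S(\chi)\lesssim J$ w.h.p. We use the layer decomposition behind the multiplier inequality of \citet{han2019}. Since $S$ is a seminorm, and $\bar\delta_n\le\bar\delta_l$ for $l\le n$, \eqref{eq:crit} and Jensen's inequality yield
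\[
\EE S(\chi)\le\int_0^\infty\EE S\big((1\{\chi_i>t\})_i\big)\,dt\lesssim\int_0^\infty\{n\PP(\chi_1>t)\}^{1/(q+1)}dt\lesssim J .
\]
Write $S=S(\chi)$, and let $S_{-i}$ omit the $i$th term. Then $0\le S-S_{-i}\le C\chi_i$. Evaluating each $S_{-i}$ at a near-maximizer for $S$ also gives $\sum_i(S-S_{-i})\le S$. By the Efron--Stein inequality,
\[
\operatorname{Var}S\le C\,\EE\big(S\max_i\chi_i\big)\lesssim\sqrt{\log n}\,\big(\EE S+\sqrt{\operatorname{Var}S}\big).
\]
Thus $\operatorname{Var}S=o(J^2)$, and $S\lesssim J$ w.h.p.

If instead $\cI$ is an RKHS and \eqref{eq:UI} holds, run this argument with $\chi=\one$. It gives $d\lesssim J$ w.h.p., and the last paragraph of case (a) applies.

\emph{Conditions (c) and (d).} Let $j=DJ$ and $0\ne h\in V_j$. Under (c), take $g=Eh/\|Eh\|_2$. Assumption~\ref{ass:link} gives $\|g\|_\cI\lesssim j^{q/2}$ and $\|g\|_\infty\lesssim j^{a_0/2}/\sigma_j$. Hence $\nu^{1/2}\|g\|_\cI$ is bounded, and $\delta_n\|g\|_\infty\lesssim J^{(a_0-s)/2}$ by \eqref{eq:mild}.

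Under (d), let $g$ be the normalized projection of $Eh$. Then $\langle Eh,g\rangle_2\ge A^{-1}\|Eh\|_2$, $\|g\|_\cI\lesssim j^{q/2}$, and $\delta_n^2\|g\|_\infty^2\lesssim J^{a_0+1}/n\lesssim1$. In both cases the correlation constant is independent of $D$.

\emph{The assumptions of \citet{wang2021}.} Their eigendecay and embedding conditions give Assumption~\ref{ass:kernel}, with $a_0$ equal to their embedding index. Their link conditions are $\|Eh\|_2\gtrsim j^{-p}|P_jh|_0$ and $\|Eh\|_2^2\lesssim\sum_ii^{-2p}h_i^2$, which imply Assumption~\ref{ass:link}. Their first-stage and residual conditions give (b) and (c) with $q=b+2p$.

Finally, their approximation condition provides, for each integer $l$, a function $f_l^\dagger$ with $|f_l^\dagger|_{b+1}^2\lesssim l^{1/(b+1)}$ and $|f_0-f_l^\dagger|_0^2\lesssim l^{-b/(b+1)}$. Taking $l=\lceil(j+1)^{b+1}\rceil$ gives
\[
|Q_jf_0|_0\le|f_0-f_l^\dagger|_0+(j+1)^{-(b+1)/2}|f_l^\dagger|_{b+1}\lesssim(j+1)^{-b/2},
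\]
which is Assumption~\ref{ass:smooth} with $s=b$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Baquet and Van Bever(2026)]{baquet2026}
G.~Baquet and G.~Van Bever. Nonparametric instrumental kernel regression: The well- and misspecified setting under general link conditions. arXiv:2611.21391, 2026.

\bibitem[Blundell et~al.(2007)]{blundell2007}
R.~Blundell, X.~Chen, and D.~Kristensen. Semi-nonparametric IV estimation of shape-invariant Engel curves. \emph{Econometrica}, 75, 2007.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Breunig and Chen(2024)]{breunig2024}
C.~Breunig and X.~Chen. Adaptive, rate-optimal hypothesis testing in nonparametric IV models. \emph{Econometrica}, 92, 2024.

\bibitem[Chen and Reiss(2011)]{chen2011}
X.~Chen and M.~Reiss. On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory}, 27, 2011.

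\bibitem[Chen et~al.(2025)]{chen2025}
X.~Chen, T.~Christensen, and S.~Kankanala. Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. \emph{Review of Economic Studies}, 92, 2025.

\bibitem[Dikkala et~al.(2020)]{dikkala2020}
N.~Dikkala, G.~Lewis, L.~Mackey, and V.~Syrgkanis. Minimax estimation of conditional moment models. \emph{NeurIPS}, 2020.

\bibitem[Florens and Simoni(2012)]{florens2012}
J.-P. Florens and A.~Simoni. Nonparametric estimation of an instrumental regression: A quasi-Bayesian approach based on regularized posterior. \emph{Journal of Econometrics}, 170, 2012.

\bibitem[Ghosal et~al.(2000)]{ghosal2000}
S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 2000.

\bibitem[Gugushvili et~al.(2020)]{gugushvili2020}
S.~Gugushvili, A.~W. van der Vaart, and D.~Yan. Bayesian linear inverse problems in regularity scales. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56, 2020.

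\bibitem[Han and Wellner(2019)]{han2019}
Q.~Han and J.~A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Han et~al.(2026)]{han2026}
S.~Han, S.~Lane, and S.~Sokullu. Weak identification in nonparametric instrumental variables models. arXiv:2612.39251, 2026.

\bibitem[Horowitz(2014)]{horowitz2014}
J.~L. Horowitz. Adaptive nonparametric instrumental variables estimation: Empirical choice of the regularization parameter. \emph{Journal of Econometrics}, 180, 2014.

\bibitem[Horowitz and Spokoiny(2001)]{horowitz2001}
J.~L. Horowitz and V.~G. Spokoiny. An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. \emph{Econometrica}, 69, 2001.

\bibitem[Johannes and Schwarz(2011)]{johannes2011}
J.~Johannes and M.~Schwarz. Partially adaptive nonparametric instrumental regression by model selection. \emph{Journal of the Indian Statistical Association}, 49, 2011.

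\bibitem[Kankanala(2025)]{kankanala2025}
S.~Kankanala. Generalized Bayes in conditional moment restriction models. arXiv:2510.01036, 2025.

\bibitem[Kato(2013)]{kato2013}
K.~Kato. Quasi-Bayesian analysis of nonparametric instrumental variables models. \emph{Annals of Statistics}, 41, 2013.

\bibitem[Knapik et~al.(2016)]{knapik2016}
B.~T. Knapik, B.~T. Szab\'o, A.~W. van der Vaart, and J.~H. van Zanten. Bayes procedures for adaptive inference in inverse problems for the white noise model. \emph{Probability Theory and Related Fields}, 164, 2016.

\bibitem[Koltchinskii(2001)]{koltchinskii2001}
V.~Koltchinskii. Rademacher penalties and structural risk minimization. \emph{IEEE Transactions on Information Theory}, 47, 2001.

\bibitem[Laurent and Massart(2000)]{laurent2000}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28, 2000.

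\bibitem[Liao and Jiang(2011)]{liao2011}
Y.~Liao and W.~Jiang. Posterior consistency of nonparametric conditional moment restricted models. \emph{Annals of Statistics}, 39, 2011.

\bibitem[Meunier et~al.(2024)]{meunier2024}
D.~Meunier, Z.~Li, T.~Christensen, and A.~Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

\bibitem[Rousseau and Szab\'o(2017)]{rousseau2017}
J.~Rousseau and B.~Szab\'o. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Annals of Statistics}, 45, 2017.

\bibitem[Rousseau and Szab\'o(2020)]{rousseau2020}
J.~Rousseau and B.~Szab\'o. Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Szab\'o et~al.(2015)]{szabo2015}
B.~Szab\'o, A.~W. van der Vaart, and J.~H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Annals of Statistics}, 43, 2015.

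\bibitem[Tan and Syrgkanis(2026)]{tan2026}
J.~Tan and V.~Syrgkanis. Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337, 2026.

\bibitem[Trabs(2018)]{trabs2018}
M.~Trabs. Bayesian inverse problems with unknown operators. \emph{Inverse Problems}, 34, 2018.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.

\bibitem[Wang et~al.(2021)]{wang2021}
Z.~Wang, Y.~Zhou, T.~Ren, and J.~Zhu. Quasi-Bayesian dual instrumental variable regression. arXiv:2106.08750, 2021.

\bibitem[Wang et~al.(2022)]{wang2022}
Z.~Wang, Y.~Zhou, and J.~Zhu. Fast instrument learning with faster rates. arXiv:2205.10772, 2022.

\end{thebibliography}

\end{document}
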